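\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{pifont}
\newtheorem{theorem}{Theorem}
\newenvironment{pf}{\par\textbf{Proof.} }{\hfill\ding{110}\par\smallskip}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\CC}{\mathbb C}
\newcommand{\KK}{\mathbb K}
\newcommand{\FF}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\fp}{\mathfrak p}

\begin{document}

\title{One Boundary Actuator Stabilizes Uniform Cantilevers with Irreducible Dispersion and a Simple Cut-off at Almost Every Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, vibration suppression by one boundary actuator is studied for linear conservative cantilever models with constant coefficients, any number of displacement fields and strain gradients of any order. Two assumptions are made on the dispersion relation: it is irreducible, and it has a simple cut-off frequency. It is proved that every nonzero collocated velocity feedback at the tip then gives asymptotic stability for all but countably many lengths. Outside a set of lengths of Hausdorff dimension zero, the energy of classical solutions decays polynomially, and the same actuator can bring every sufficiently smooth compatible state to rest in finite time. The decay exponent is not explicit. The proof uses the monodromy of the wavenumbers and Ax's theorem on exponential functions. The assumptions are verified for the classical and couple stress Timoshenko beams and, apart from at most three values of an inertia ratio, for the piezoelectrically actuated strain gradient Timoshenko micro-cantilever. They persist when further fields are added to these models generically.
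\end{abstract}

\section{Introduction}
A slender elastic body can be described by a whole hierarchy of beam theories. Each step toward a more faithful description adds a field, such as shear or axial stretching, or a derivative, as strain gradient elasticity does \cite{wang}. These refinements matter for the micro-cantilevers of force microscopes, switches and sensors. The hardware does not grow with the model, and a micro-cantilever often has one piezoelectric voltage as its only input.

With a separate boundary input for each field, control results are available for the Timoshenko beam \cite{kim} and for strain gradient beams \cite{vat,guz}. Mehrvarz, Salarieh, Alasty and Vatankhah \cite{source} modeled a strain gradient Timoshenko micro-cantilever with a single piezoelectric layer and fed back the angular velocity of the tip. They inferred asymptotic stability from dissipativity, compactness and LaSalle's theorem, but did not identify the invariant set. What remains to be excluded is a \emph{hidden mode}, a free vibration during which the sensor reads zero. Even without hidden modes, nearly hidden ones may make the decay arbitrarily slow. Both questions return whenever the model or the actuator is changed.

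Existing answers use the special structure of each system. For the classical Timoshenko beam with one boundary damper and particular supports, exceptional parameters and polynomial rates were found in \cite{bassam,akil}. For piezoelectric beams with magnetic effects \cite{morris} and for networks of strings \cite{dager}, the outcome depends on Diophantine properties of speeds or lengths. Rao and Zhang \cite{rao} obtained explicit polynomial rates for any number of copies of one equation, coupled at order zero, under a Kalman rank condition and a near-commutation condition. Countable sets of critical lengths are familiar from Rosier's work on the Korteweg--de Vries equation \cite{rosier}.

In this paper both questions are answered, for almost every length, by a test on the dispersion relation alone. The model may have any number of fields, of unequal orders and coupled at any order, but its coefficients must be constant. If the dispersion relation is irreducible and has a simple cut-off, then any single collocated tip actuator stabilizes the cantilever for all but countably many lengths (Theorem~\ref{t:stab}). Outside a set of lengths of Hausdorff dimension zero it gives polynomial decay (Theorem~\ref{t:decay}) and can stop smooth compatible states in finite time (Theorem~\ref{t:control}). No arithmetic condition on the wave speeds and no smallness of the coupling is required. In contrast with the results for particular models, the exponent is not computed.

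Several ideas come from other subjects. Treating the exponentials of a frequency equation as independent variables is standard for quantum graphs \cite{kurasov}. The link between transcendence and common zeros of exponential sums is known from work on Shapiro's conjecture \cite{dmt}, and only Ax's unconditional theorem \cite{ax} is needed here. The rings in Theorem~\ref{t:metric} are of the kind used for Noetherian functions \cite{gk}. The new steps are the use of the cut-off to show that every actuator sees every wave, and a lower bound that holds at all high frequencies for almost every length.

The second section describes the models. The closed loop is analyzed in the third section. The assumptions are checked for several beam theories in the fourth section, and the fifth section shows the limits of the result by examples. The last section concludes.

\section{Dynamics Model}
The beam occupies $0<x<L$ and is described by fields $w=(w_1,\dots,w_n)$. The strain energy contains derivatives of $w_i$ up to an order $m_i\ge1$. Put $d=\sum m_i$ and
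\[
q=(\partial_x^r w_i)_{0\le r<m_i}\in\CC^d,\qquad
\theta=(\partial_x^{m_i}w_i)\in\CC^n .
\]
Thus $w=\Pi q$ and $q_x=S_0q+S_1\theta$, with constant matrices of zeros and ones. The total energy is
\begin{align}
\mathcal E&=\frac12\int_0^L\big(w_t^*Mw_t+W\big)\,dx,\\
W&=q^*K_0q+2\re(\theta^*K_1q)+\theta^*K_2\theta\ge0 .
\end{align}
All matrices are real and constant, $K_0$ is symmetric, and $M$ and $K_2$ are symmetric positive definite. The Hermitian form associated with $\int_0^LW\,dx$ is denoted by $\cW$.

The supports impose $q(0)\in Q_0$ and $q(L)\in Q_1$, where $Q_0$ and $Q_1$ are fixed subspaces spanned by real vectors. Let $\cV\subset\prod H^{m_i}(0,L)$ be defined by these constraints. Let $\lambda_1(L)$ be the minimum of $\cW(w,w)/(Mw,w)$ on $\cV$, where $(\cdot,\cdot)$ is the $L^2$ product. It is assumed throughout that
\begin{equation}
\lambda_1(L)>0\ \text{ for all }L,\qquad \lim_{L\to0}\lambda_1(L)=\infty .
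\label{e:S}
\end{equation}
Every cantilever, that is, every model with $Q_0=0$, satisfies \eqref{e:S}. Indeed, $W\ge\eta^*K_2\eta$ with $\eta=\theta+K_2^{-1}K_1q$. Integrating $q_x=(S_0-S_1K_2^{-1}K_1)q+S_1\eta$ from $q(0)=0$ gives $\|q\|\le C_0Le^{C_0L}\|\eta\|$. By \eqref{e:S} and interpolation, $\cW$ is an equivalent inner product on $\cV$.

The actuator is described by an arbitrary fixed real vector $c\in Q_1$, $c\ne0$. With the output $y(w)=c^Tq(L)$ and the scalar input $u$, Hamilton's principle gives
\begin{equation}
(Mw_{tt},\phi)+\cW(w,\phi)+u(t)\overline{y(\phi)}=0,\quad \phi\in\cV .
\label{e:pde}
\end{equation}

In the model of \cite{source}, $w=(v,\alpha)$ consists of the deflection and the rotation, $m_1=m_2=2$, $M=\operatorname{diag}(A,B)$ and
\begin{align}
W={}&C|\alpha_{xx}|^2+D|\alpha_x|^2+E|v_{xx}+\alpha_x|^2\notag\\
&+F|2\alpha_x-v_{xx}|^2+G|v_x-\alpha|^2 .
\label{e:sg}
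\end{align}
There $Q_0=0$, $Q_1=\CC^4$, $u$ is the voltage, and $y$ is a nonzero multiple of $\alpha(L)$.

A first-order form will be needed. Suppose that $w\in\cV$, $h\in L^2$, $u\in\CC$ and
\begin{equation}
\cW(w,\phi)-\lambda(Mw,\phi)+u\overline{y(\phi)}=(h,\phi),\quad\phi\in\cV .
\label{e:stat}
\end{equation}
The stress resultants $p(x)\in\CC^d$ are introduced by
\begin{align*}
S_1^Tp&=K_1q+K_2\theta,\\
p_x&=-S_0^Tp+K_0q+K_1^T\theta-\Pi^T(\lambda Mw+h).
\end{align*}
These relations define the components of $p$ successively, starting from the highest order, and the last $n$ of them are the field equations. Eliminating $\theta$ and integrating by parts shows that \eqref{e:stat} is equivalent to the following problem for $Y=(q,p)$:
\begin{equation}
\begin{gathered}
Y_x=\Xi(\lambda)Y-(0,\Pi^Th),\\
Y(0)\in\Lambda_0,\qquad Y(L)+(0,uc)\in\Lambda_1 .
\end{gathered}
\label{e:ode}
\end{equation}
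Here $\Xi(\lambda)$ is affine in $\lambda$, and $\Lambda_e=Q_e\times Q_e^\perp$ has dimension $d$ for $e=0,1$. The tip states with zero output form the hyperplane
\[
\Lambda_*=\{(q,p)\in\Lambda_1: c^Tq=0\}.
\]
Note that $q^*p=0$ on $\Lambda_0$ and $\Lambda_1$. Also, $Y_x=\Xi(\lambda)Y$ implies $(q^*p)_x=W-\lambda w^*Mw$, so that
\begin{equation}
\im(q^*p)_x=-(\im\lambda)\,w^*Mw .
\label{e:flux}
\end{equation}

Substituting $w=e^{\mu x}w_0$ in the homogeneous field equations gives $(\mathcal K(\mu)-\lambda M)w_0=0$, with a polynomial matrix such that $\mathcal K(\mu)^T=\mathcal K(-\mu)$. The \emph{dispersion polynomial} $P(s,\lambda)$ is defined by
\begin{equation}
P(\mu^2,\lambda)=\det(\mathcal K(\mu)-\lambda M).
\label{e:P}
\end{equation}
It has degree $d$ in $s$ and degree $n$ in the squared frequency $\lambda$, and both leading coefficients are constant. The roots $\mu$ of \eqref{e:P} are the eigenvalues of $\Xi(\lambda)$. By \eqref{e:flux}, none of them lies on the imaginary axis when $\lambda\notin\mathbb R$.

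The two assumptions of the paper are the following.
\begin{itemize}
\item[(H1)] $P$ is irreducible in $\CC[s,\lambda]$.
\item[(H2)] There is a \emph{simple cut-off}: a simple root $\lambda_c$ of $P(0,\cdot)$ for which $P(\cdot,\lambda_c)$ has $d$ distinct roots.
\end{itemize}
They involve neither the length, nor the supports, nor the actuator.

\section{Controller Design}
In this section (H1) and (H2) are assumed. The control law is the collocated feedback used in \cite{source},
\begin{equation}
u(t)=k_u\,y(w_t),\qquad k_u>0 .
\label{e:law}
\end{equation}

\subsection{Boundary control}
The state is $X=(w,w^1)\in\cV\times L^2(0,L)^n$, where $w^1$ is the velocity and $\|X\|^2=2\mathcal E$. The closed loop is $X_t=\cA X$, with $\cA X=(w^1,w^2)$ and
\[
(Mw^2,\phi)=-\cW(w,\phi)-k_uy(w^1)\overline{y(\phi)},\quad\phi\in\cV .
\]
The domain consists of those $X\in\cV\times\cV$ for which such a $w^2\in L^2$ exists. The skew-adjoint operator obtained for $k_u=0$ is denoted by $\cA_0$. A length $L$ is called \emph{critical} if, for some $\lambda>0$,
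\begin{equation}
e^{L\Xi(\lambda)}\Lambda_0\cap\Lambda_*\ne0 .
\label{e:hidden}
\end{equation}
The first step is standard.

\begin{theorem}\label{t:wp}
The operator $\cA$ has a compact inverse and generates a contraction semigroup. All solutions tend to zero if and only if $L$ is not critical.
\end{theorem}
\begin{pf}
The definition gives
\begin{equation}
\re\langle\cA X,X\rangle=-k_u|y(w^1)|^2 .
\label{e:diss}
\end{equation}
The equation $\cA X=(f,g)$ gives $w^1=f$ and determines $w$ by the Lax--Milgram theorem. The inverse is compact because $\cV$ is compactly embedded in $L^2$ and $y$ has rank one. The Lumer--Phillips theorem gives the semigroup. By \cite{arendt}, a contraction semigroup with compact resolvent is asymptotically stable exactly when there is no imaginary eigenvalue. By \eqref{e:diss}, an eigenvector for $i\omega\ne0$ is the same as a nonzero solution of \eqref{e:stat} with $\lambda=\omega^2$, $h=0$, $u=0$ and $y(w)=0$. By \eqref{e:ode}, this is \eqref{e:hidden}.
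\end{pf}

\subsection{Waves and end conditions}
Let $\KK$ be the splitting field of $P(\mu^2,\lambda)$ over $\CC(\lambda)$. Its elements are regarded as Puiseux series converging for large $|\lambda|$ with $|\arg\lambda|<\pi$. They grow at most polynomially, and $\KK$ is closed under $d/d\lambda$. By (H1), and since $P(0,\cdot)\not\equiv0$, there are $2d$ distinct roots $\pm\mu_1,\dots,\pm\mu_d$. The signs are chosen so that $\re\mu_j\ge0$ for large real $\lambda$.

Choose eigenvectors $e_j^\pm\in\KK^{2d}$ with $\Xi e_j^\pm=\mp\mu_je_j^\pm$. The coordinates of a vector $a$ in this basis are written $a_j^\pm$. For $\epsilon\in\{+,-\}^d$ put
\[
U^\epsilon=\operatorname{span}(e_1^{\epsilon_1},\dots,e_d^{\epsilon_d}),\qquad
U^{\epsilon,j}=U^\epsilon+\KK e_j^{-\epsilon_j}.
\]
The spaces $\Lambda_0,\Lambda_1,\Lambda_*$ keep their names when the scalars are extended. The last assertion below expresses that the sensor sees every wave.

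\begin{theorem}\label{t:galois}
The functions $\mu_1,\dots,\mu_d$ are linearly independent over $\CC$. For all $\epsilon$ and $j$,
\[
\Lambda_0\cap U^\epsilon=0,\qquad \Lambda_*\cap U^{\epsilon,j}=0 .
\]
\end{theorem}
\begin{pf}
By (H2), the $d$ roots $s=\mu_j^2$ continue to holomorphic functions near $\lambda_c$. One of them has a simple zero there, and the others do not vanish. Continuation around $\lambda_c$ is therefore an automorphism of $\KK$ that reverses one $\mu_j$ and fixes the others. By (H1), the Galois group of $\KK/\CC(\lambda)$ permutes the pairs $\pm\mu_j$ transitively. By conjugation, it contains the reversal of each single $\mu_j$. Applying these reversals to a relation $\sum\gamma_j\mu_j=0$ gives $\gamma_j=0$ for all $j$.

The group acts entrywise on $\KK^{2d}$. It preserves $\Lambda_0,\Lambda_1,\Lambda_*$, and it permutes the eigenlines as it permutes the roots. Hence it is transitive on the spaces $U^\epsilon$, and also on the spaces $U^{\epsilon,j}$. It suffices to prove each equality for one choice of indices.

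Fix a large nonreal $\lambda$ and choose $\epsilon$ so that $U^\epsilon(\lambda)$ is spanned by the waves that decay as $x\to+\infty$. If $Y(0)\in\Lambda_e\cap U^\epsilon(\lambda)$, integration of \eqref{e:flux} over $(0,\infty)$ gives $w=0$, and so $Y=0$. The corresponding determinant is nonzero at this $\lambda$, hence nonzero in $\KK$. Thus $\Lambda_e\oplus U^\epsilon=\KK^{2d}$ for $e=0,1$.

Let $f_j$ be the projection of $e_j^{-\epsilon_j}$ on $\Lambda_1$ along $U^\epsilon$. The $f_j$ form a basis of $\Lambda_1$, and $\Lambda_1\cap U^{\epsilon,j}=\KK f_j$. Some $f_j$ lies outside the hyperplane $\Lambda_*$, and for this $j$ the second equality holds.
\end{pf}

For $z=(z_1,\dots,z_d)$ define a linear map on $\Lambda_0\times\Lambda_*$ by
\begin{equation}
\cM(z)(a,b)=\big(b_j^+-z_ja_j^+,\ a_j^--z_jb_j^-\big)_{1\le j\le d}.
\label{e:M}
\end{equation}
In constant bases of $\Lambda_0$ and $\Lambda_*$ it is a $2d\times(2d-1)$ matrix over $\KK[z]$. For $z_j=e^{-L\mu_j}$, its kernel consists of the end values $(Y(0),Y(L))$ of hidden modes. Evanescent waves will later be neglected. For this purpose, given $I\subset\{1,\dots,d\}$, let $\cM_I$ be obtained by setting $z_l=0$ for $l\notin I$. The next theorem shows that a hidden mode imposes at least two conditions.

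\begin{theorem}\label{t:codim}
Let $\FF\supset\KK$ be a field and $z\in\FF^I$. If $\cM_I(z)$ is not injective, then $\trdeg_\KK\KK(z)\le|I|-2$.
\end{theorem}
\begin{pf}
Work over the algebraic closure of $\KK$. Let $Z\subset(\mathbb P^1)^d$ be the Zariski closed set of points $([z_j:z_j^0])_j$ at which
\[
z_j^0b_j^+=z_ja_j^+,\qquad z_j^0a_j^-=z_jb_j^-\qquad(1\le j\le d)
\]
has a nonzero solution in $\Lambda_0\times\Lambda_*$. Consider the projective line $\ell_j$ on which $z_l=0$ for all $l\ne j$. There $b_l^+=0$ for $l\ne j$, so $b=0$ by Theorem~\ref{t:galois}. Then one of $a_j^\pm$ vanishes, and $a_l^-=0$ for $l\neq j$, so $a=0$ by the same theorem. Thus $Z$ meets no $\ell_j$. In particular, the maximal minors of $\cM_I$ are not all zero.

Suppose that these minors have a common factor of positive degree in some $z_j$. The zero set of its multihomogenization in $(\mathbb P^1)^I\times\{0\}$ is the closure of its affine zero set, and so lies in $Z$. On $\ell_j$ the multihomogenization is either zero or a binary form of positive degree. It therefore vanishes somewhere on $\ell_j$, a contradiction.

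The minors thus have no nonconstant common factor. Every prime ideal of $\KK[z_j:j\in I]$ that contains them has height at least two, which is the assertion.
\end{pf}

\subsection{Asymptotic stability}
It must now be shown that the two conditions cannot hold along a curve in the $(\lambda,L)$ plane. Ax's theorem \cite[Thm.~3]{ax} is used in the following form. Let $\partial$ be a derivation of a field of characteristic zero, with field of constants $\mathcal C$. Let $\xi_j,z_j$, $1\le j\le r$, be nonzero elements with $\partial z_j=z_j\partial\xi_j$, where $r\ge1$. If the $\xi_j$ are linearly independent over $\mathbb Q$ modulo $\mathcal C$, then
\begin{equation}
\trdeg_{\mathcal C}\mathcal C(\xi,z)\ge r+1 .
\label{e:ax}
\end{equation}

\begin{theorem}\label{t:curve}
Let $\partial$ be a $\CC$-linear derivation of a field $\FF\supset\KK$. Let $L$ and $z_j$, $j\in I$, be nonzero elements of $\FF$ with
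\[
\partial z_j=-z_j\,\partial(L\mu_j),\qquad(\partial\lambda,\partial L)\ne(0,0).
\]
Then $\cM_I(z)$ is injective.
\end{theorem}
\begin{pf}
Suppose not. Put $r=|I|$ and $\xi_j=-L\mu_j$. By Theorem~\ref{t:codim}, $r\ge2$ and
\begin{equation}
\trdeg_{\mathcal C}\mathcal C\KK(z)\le\trdeg_\CC\KK(z)\le r-1 .
\label{e:td}
\end{equation}
Adjoining $L$ raises the degree by at most one. By \eqref{e:ax}, there must be a relation $L\sum n_j\mu_j=\gamma\in\mathcal C$ with rational $n_j$, not all zero. Theorem~\ref{t:galois} gives $\gamma\ne0$, so $L\in\mathcal C\KK$. On $\KK$ one has $\partial=(\partial\lambda)\,d/d\lambda$. Hence $\partial\lambda\ne0$, since otherwise $\partial L=0$ as well.

The Wronskian of the $\mu_j$ is nonzero by Theorem~\ref{t:galois}. Repeated application of $(\partial\lambda)^{-1}\partial$ therefore shows that the $\mu_j$ are independent over $\mathcal C$. Any other relation $L\sum n_j'\mu_j=\gamma'$ then satisfies $\gamma n_j'=\gamma'n_j$ for all $j$. So, after one index with $n_j\ne0$ is deleted, the remaining $r-1$ elements $\xi_j$ are independent modulo $\mathcal C$. They lie in $\mathcal C\KK$, and \eqref{e:ax} gives $\trdeg_{\mathcal C}\mathcal C\KK(z)\ge r$. This contradicts \eqref{e:td}.
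\end{pf}

\begin{theorem}\label{t:stab}
Assume \eqref{e:S}, (H1) and (H2). The set of critical lengths is at most countable. At every other length, the closed loop \eqref{e:pde}, \eqref{e:law} is asymptotically stable for every $k_u>0$.
\end{theorem}
\begin{pf}
The pairs $(\lambda,L)\in\CC^2$ that satisfy \eqref{e:hidden} form an analytic set $\Sigma$, defined by entire minors. By Theorem~\ref{t:wp}, it suffices to show that its points with $L>0$ are isolated. Otherwise a nonconstant holomorphic arc $(\lambda(t),L(t))$ in $\Sigma$ passes through such a point.

If $\lambda(t)\equiv\lambda_0$, the identity theorem gives $\{\lambda_0\}\times\CC\subset\Sigma$. Then $\lambda_0$ is an eigenvalue at every length, contrary to \eqref{e:S}.

If $\lambda(t)$ is not constant, move the base point along the arc until the roots of \eqref{e:P} are distinct there. Local branches of the roots embed $\KK$ in the field $\FF$ of meromorphic germs in $t$. For $z_j=e^{-L(t)\mu_j}$, the matrix $\cM(z)$ is not injective over $\FF$. This contradicts Theorem~\ref{t:curve} with $\partial=d/dt$.
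\end{pf}

\subsection{Rate of decay}
From now on, $I$ is the set of propagating waves, those with $\re\mu_j=0$ for all large real $\lambda$. The others satisfy
\begin{equation}
\re\mu_j\ge\lambda^{\nu_0}\qquad(j\notin I,\ \lambda\text{ large})
\label{e:evan}
\end{equation}
for some $\nu_0>0$. To see this, write $\mu_j\sim\gamma\lambda^\nu$. Here $\nu>0$, because $|\lambda|\le\|M^{-1}\mathcal K(\mu_j)\|$. If $\re\gamma\ne0$, then \eqref{e:evan} follows. If $\re\gamma=0$, then for a fixed small $\varphi$ and all large $\tau$, the function $\re\mu_j$ has opposite signs at $\tau e^{\pm i\varphi}$. It vanishes on the arc between these points, and this can happen only at the real point $\tau$. Hence $j\in I$.

The following theorem is the quantitative counterpart of Theorem~\ref{t:stab}. Hausdorff dimension is denoted by $\dim$, with $\dim\emptyset=0$.

\begin{theorem}\label{t:metric}
For every $\delta>0$ there are a number $N$ and a set $\mathcal B_\delta$ with $\dim\mathcal B_\delta\le\delta$ such that, for each length $L\notin\mathcal B_\delta$ and all sufficiently large $\lambda$,
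\begin{equation}
|a|+|b|\le\lambda^N|\cM(z)(a,b)|,\qquad z_j=e^{-L\mu_j(\lambda)},
\label{e:lower}
\end{equation}
for all $(a,b)\in\Lambda_0\times\Lambda_*$.
\end{theorem}
\begin{pf}
\emph{Step 1: a ring of functions.} Consider the Noetherian ring
$\mathcal R=\KK[L^{\pm1},z_j^{\pm1}:j\in I]$ with the derivations
\begin{align*}
\partial_1|_\KK&=d/d\lambda,&\partial_1L&=0,&\partial_1z_j&=-L\mu_j'z_j,\\
\partial_2|_\KK&=0,&\partial_2L&=1,&\partial_2z_j&=-\mu_jz_j .
\end{align*}
The substitution $z_j=e^{-L\mu_j(\lambda)}$ turns $f\in\mathcal R$ into a function of large real $\lambda$ and of $L>0$, and turns $\partial_1,\partial_2$ into its partial derivatives. Since $|z_j|=1$, one has $f=O(\lambda^\nu)$ locally uniformly in $L$, with $\nu$ depending only on $f$.

For an ideal $\mathfrak a=(f_1,\dots,f_k)$, let $B_N(\mathfrak a)$ be the set of $L>0$ such that
\[
\max_i|f_i(\lambda,L)|\le\lambda^{-N}\quad\text{for arbitrarily large }\lambda .
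\]
These sets decrease with $N$. Put $\Delta(\mathfrak a)=\lim_N\dim B_N(\mathfrak a)$. By the polynomial bounds, $\Delta$ does not depend on the generators and does not increase when the ideal is enlarged. Moreover,
\begin{equation}
\Delta(\mathcal R)=0,\qquad
\Delta(\mathfrak a\mathfrak b)\le\max\{\Delta(\mathfrak a),\Delta(\mathfrak b)\},
\label{e:prod}
\end{equation}
because $B_{2N}(\mathfrak a\mathfrak b)\subset B_N(\mathfrak a)\cup B_N(\mathfrak b)$ for the product generators.

Let $\mathfrak m$ be generated by the maximal minors of $\cM_I$. It is claimed that $\Delta(\mathfrak m)=0$. If not, choose $\fp\supset\mathfrak m$ maximal among the ideals with $\Delta>0$. This ideal is prime. Indeed, if $fg\in\fp$ with $f,g\notin\fp$, then $\fp\supset(\fp+(f))(\fp+(g))$, and \eqref{e:prod} gives $\Delta(\fp)=0$.

\emph{Step 2: a nonzero Jacobian.} There are $f,g\in\fp$ with
\[
J=\partial_1f\,\partial_2g-\partial_2f\,\partial_1g\notin\fp .
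\]
Otherwise, over the fraction field $\FF$ of $\mathcal R/\fp$, the vectors $(\partial_1f,\partial_2f)$, $f\in\fp$, span at most a line. Some combination $\partial=\gamma_1\partial_1+\gamma_2\partial_2:\mathcal R\to\FF$, with $(\gamma_1,\gamma_2)\in\FF^2\setminus\{0\}$, then annihilates $\fp$. It induces a derivation of $\FF$ with $\partial\lambda=\gamma_1$, $\partial L=\gamma_2$ and $\partial z_j=-z_j\partial(L\mu_j)$. Since $\fp\supset\mathfrak m$, this contradicts Theorem~\ref{t:curve}. By maximality, $\mathfrak q=\fp+(J)$ satisfies $\Delta(\mathfrak q)=0$.

\emph{Step 3: covering.} Take generators of $\fp$ that include $f$ and $g$, and add $J$ to generate $\mathfrak q$. Let $N>N_0>0$. If $L\in B_N(\fp)\setminus B_{N_0}(\mathfrak q)$, then for arbitrarily large $\lambda$,
\begin{equation}
|f|,|g|\le\lambda^{-N},\qquad|J|>\lambda^{-N_0}.
\label{e:near}
\end{equation}
Fix a compact interval $\Gamma\subset(0,\infty)$. For large $\tau$, the first and second derivatives of $\Phi=(f,g)$ have norm at most $\tau^\nu$ on $[\tau/2,\tau]\times\Gamma$, with $\nu>0$ independent of $\Gamma$, $N$ and $N_0$. At a point $\zeta$ of this rectangle that satisfies \eqref{e:near}, the least singular value of $\Phi'(\zeta)$ is at least $\tau^{-N_0-\nu}$. If $\zeta'$ is another such point and $|\zeta'-\zeta|\le\tau^{-N_0-2\nu}$, Taylor's formula gives
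\[
\tfrac12\tau^{-N_0-\nu}|\zeta'-\zeta|\le|\Phi(\zeta')-\Phi(\zeta)|=O(\tau^{-N}).
\]
Divide the rectangle into $O(\tau^{1+2N_0+4\nu})$ cells of diameter at most $\tau^{-N_0-2\nu}$. In each cell, the points satisfying \eqref{e:near} form a set of diameter $O(\tau^{N_0+\nu-N})$. Project these sets on the $L$ axis and let $\tau=2^k$, $k\ge k_0$. For every large $k_0$ this gives a cover of $\Gamma\cap B_N(\fp)\setminus B_{N_0}(\mathfrak q)$. Hence, for $N>N_0+\nu$,
\[
\dim\big(B_N(\fp)\setminus B_{N_0}(\mathfrak q)\big)\le\frac{1+2N_0+4\nu}{N-N_0-\nu}.
\]
Letting $N\to\infty$ and then $N_0\to\infty$ gives $\Delta(\fp)\le\Delta(\mathfrak q)=0$. This contradiction proves the claim.

\emph{Step 4: conclusion.} Choose $N_1$ with $\dim B_{N_1}(\mathfrak m)\le\delta$, and call this set $\mathcal B_\delta$. For $L$ outside it and each large $\lambda$, some maximal minor of $\cM_I$ exceeds $\lambda^{-N_1}$ in modulus. Cramer's rule gives \eqref{e:lower} for $\cM_I$, with an exponent independent of $L$. By \eqref{e:evan}, $\cM-\cM_I$ decays faster than every power of $\lambda$. Increasing the exponent by one gives \eqref{e:lower}.
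\end{pf}

The main stability result can now be proved.

\begin{theorem}\label{t:decay}
Assume \eqref{e:S}, (H1) and (H2). For every $\delta>0$ there is $\beta>0$ such that, for all $L$ outside a set of dimension at most $\delta$, all $k_u>0$ and all $X(0)\in D(\cA)$,
\begin{equation}
\mathcal E(t)\le C_{L,k_u}(1+t)^{-\beta}\|\cA X(0)\|^2 .
\label{e:decay}
\end{equation}
In particular, one exponent serves for almost every length, and \eqref{e:decay} holds with some $\beta(L)>0$ outside a set $\mathcal N$ of Hausdorff dimension zero.
\end{theorem}
\begin{pf}
Let $L\notin\mathcal B_\delta$ be noncritical, so that $\cA$ has no imaginary spectrum. Suppose that $(i\omega-\cA)X=\tilde X=(f,g)$, with $\lambda=\omega^2$ large. Then $w^1=i\omega w-f$, and \eqref{e:stat} holds with $u=k_uy(w^1)$ and $h=M(g+i\omega f)$. Put
\[
\varrho=\|\tilde X\|+(\|\tilde X\|\,\|X\|)^{1/2}.
\]
By \eqref{e:diss}, $|u|+|y(w)|=O(\varrho)$. Thus $a=Y(0)$ lies in $\Lambda_0$, and $Y(L)$ is within $O(\varrho)$ of some $b\in\Lambda_*$.

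Below, $\nu$ denotes exponents that do not depend on $L$ or $k_u$. In wave coordinates, \eqref{e:ode} reads
\[
(Y_j^\pm)_x=\mp\mu_jY_j^\pm+h_j^\pm,\qquad\|h_j^\pm\|=O(\lambda^\nu\varrho).
\]
Integrate $Y_j^+$ from $x=0$ and $Y_j^-$ from $x=L$. Since $\re\mu_j\ge0$, all kernels have modulus at most one. This gives
\begin{align*}
|\cM(z)(a,b)|&=O(\lambda^\nu\varrho),\\
\sup_x|Y|&=O\big(\lambda^\nu(|a|+|b|+\varrho)\big).
\end{align*}
The highest derivatives $\theta$ are linear functions of $Y$. So \eqref{e:lower} yields $\|X\|=O(\lambda^{N+\nu}\varrho)$, and Young's inequality gives $\|X\|=O(\lambda^{2N+2\nu}\|\tilde X\|)$. Therefore
\begin{equation}
\|(i\omega-\cA)^{-1}\|=O\big((1+|\omega|)^\gamma\big),\qquad\omega\in\mathbb R,
\label{e:res}
\end{equation}
with $\gamma=4N+4\nu$. For a bounded semigroup on a Hilbert space, \eqref{e:res} implies $\|e^{t\cA}\cA^{-1}\|=O(t^{-1/\gamma})$ \cite[Thm.~2.4]{bt}. This is \eqref{e:decay} with $\beta=2/\gamma$. The critical lengths are countable, so they do not affect the dimension. The set $\mathcal N$ consists of these lengths and of $\bigcap_k\mathcal B_{1/k}$.
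\end{pf}

\subsection{Control in finite time}
The same estimate allows the beam to be stopped exactly. For $u\in L^2$, solutions of \eqref{e:pde} are understood in the dual of $D(\cA_0)$.

The generalized Ingham theorem of \cite{bkl} is used. Let $(\omega_k)$ be strictly increasing with $\omega_{k+r}-\omega_k\ge rg$ for all $k$, and let $0<g_0\le g$. Split the sequence into maximal chains whose consecutive differences are less than $g_0$. If $T>2\pi/g$, the successive divided differences of $\omega\mapsto e^{i\omega t}$ along the chains form a Riesz sequence in $L^2(0,T)$.

\begin{theorem}\label{t:control}
Assume \eqref{e:S}, (H1) and (H2), and let $L\notin\mathcal N$. There are an integer $\sigma$ and a time $T_0\ge0$ such that, for every $T>T_0$, each state in $D(\cA_0^\sigma)$ is brought to rest at time $T$ by some $u\in L^2(0,T)$. If all $m_i\ge2$, one can take $T_0=0$.
\end{theorem}
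\begin{pf}
Let $X_k=(w_k,w_k^1)$, $k\in\mathbb Z$, be an orthonormal eigenbasis of $\cA_0$, with eigenvalues $i\omega_k\ne0$ ordered by $\omega_k$. Put $y_k=y(w_k^1)$. Fix $k_u=1$ in \eqref{e:res}.

For $l\ne k$, some unit combination $X$ of $X_k$ and $X_l$ has $y(w^1)=0$. Then $\cA X=\cA_0X$ and $\|(i\omega_k-\cA)X\|\le|\omega_k-\omega_l|$. Next, define $\psi\in\cV$ by $\cW(\psi,\phi)=\overline{y(\phi)}$. The vector $X_k-y_k(\psi,0)$ lies in $D(\cA)$, and $i\omega_k-\cA$ maps it to $-i\omega_ky_k(\psi,0)$. Applying \eqref{e:res} to these two vectors gives, with some $c_0>0$,
\begin{equation}
|\omega_k-\omega_l|\ge c_0|\omega_k|^{-\gamma},\qquad|y_k|\ge c_0|\omega_k|^{-\gamma-1}.
\label{e:gap}
\end{equation}

Both $\cV$ and the corresponding periodic space contain $\prod H_0^{m_i}$ with codimension at most $2d$. By the min--max principle, their eigenvalue counting functions differ by at most $2d$. A large periodic eigenvalue has multiplicity at most $2d$ and satisfies $L\mu_j\in2\pi i\mathbb Z$ for some $j\in I$. Let $m=\min m_i$. Since $K_2>0$, the matrix $\mathcal K(i\xi)$ is bounded below by a positive multiple of $|\xi|^{2m}$ for large real $\xi$. Hence $\mu_j(\omega^2)=O(\omega^{1/m})$ for $j\in I$. By the Puiseux expansion, $\im\mu_j(\omega^2)$ is eventually strictly monotone, with derivative $O(\omega^{1/m-1})$. An interval of length $\ell$ therefore contains $O(1+\ell^{1/m})$ of the $\omega_k$, uniformly in its position.

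It follows that the hypothesis of \cite{bkl} holds for some pair $(r_0,g_0)$, and that the chains defined by $g_0$ have at most $r_0$ members. If $m\ge2$, the hypothesis also holds with $g$ arbitrarily large.

The coordinates $x_k=\langle X,X_k\rangle$ obey $\dot x_k=i\omega_kx_k-u\bar y_k$. So $X(T)=0$ means that
\[
\int_0^Tu(t)e^{-i\omega_kt}\,dt=x_k(0)/\bar y_k\quad\text{for all }k .
\]
Take divided differences along each chain. By \eqref{e:gap}, those of the right side are square summable when $X(0)\in D(\cA_0^\sigma)$ and $\sigma\ge\gamma r_0+1$. The Riesz property then provides $u$ for every $T>2\pi/g$.
\end{pf}

\section{Application to Beam Theories}
Two elementary facts are used. First, (H2) persists under small changes of $P$ that do not raise its degree in $s$. Second, suppose that $P$ depends polynomially on one complex parameter. By Chevalley's theorem, each of (H1) and (H2) defines a constructible set of parameter values. So it holds for all but finitely many values as soon as it holds for infinitely many.

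\begin{theorem}\label{t:models}
Let $A,B,D,G>0$. Conditions (H1) and (H2) hold, with $\lambda_c\neq0$, in the following cases.
\begin{enumerate}
\item[(a)] The classical Timoshenko beam, given by \eqref{e:sg} with $C=E=F=0$ and orders $(1,1)$.
\item[(b)] The couple stress beam, given by \eqref{e:sg} with $C=F=0<E$ and orders $(2,1)$.
\item[(c)] The strain gradient beam \eqref{e:sg} with $C,E,F>0$, except for at most three values of $A/B$, which depend on $C,\dots,G$.
\item[(d)] The Bresse arch, with fields $(v,\alpha,w_3)$, $M=\operatorname{diag}(A,B,A)$, $G_0\ge G$ and
\begin{align*}
W={}&G|v_x-\alpha+\varkappa w_3|^2+D|\alpha_x|^2\\
&+G_0|w_{3x}-\varkappa v|^2,
\end{align*}
except for finitely many curvatures $\varkappa$.
\end{enumerate}
\end{theorem}
\begin{pf}
In (a)--(c), put $\kappa_1=E+F$, $\kappa_2=E-2F$, $\kappa_3=D+E+4F$ and $\ell=1+\kappa_2s/G$. Then
\begin{align*}
P={}&(\kappa_1s^2-Gs-A\lambda)(Cs^2-\kappa_3s+G-B\lambda)\\
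&+G^2s\ell^2 .
\end{align*}
Its discriminant in $\lambda$ is $g^2-4ABG^2s\ell^2$, where
\[
g=AG+(BG-A\kappa_3)s+(AC-B\kappa_1)s^2 .
\]
If $P$ is reducible, the discriminant is a square. Then $g=g_1+g_2$ with polynomials such that $g_1g_2=ABG^2s\ell^2$. Label them so that $g_2(0)=0$. For some $j\in\{0,1,2\}$,
\[
g_1=AG\ell^j,\qquad g_2=BGs\ell^{2-j}.
\]
Comparing the coefficients of $s$ gives $\kappa_3+j\kappa_2=0$. But this number equals $D+(1+j)E+(4-2j)F>0$. So (H1) always holds.

The number $\lambda_c=G/B$ is a simple root of $P(0,\lambda)=A\lambda(B\lambda-G)$. One has $P(s,\lambda_c)=s\chi(s)$, where
\[
\chi=(\kappa_1s^2-Gs-AG/B)(Cs-\kappa_3)+G^2\ell^2
\]
and $\chi(0)>0$. In (a), $\chi$ is linear. In (b), it is quadratic with leading coefficient $-DE<0$, so its roots are distinct. In (c), write $\chi=\chi_0-(A/B)G(Cs-\kappa_3)$, with $\chi_0$ independent of $A$ and $B$. A multiple root satisfies the cubic equation $C\chi_0=(Cs-\kappa_3)\chi_0'$, and it determines $A/B=\chi_0'(s)/(GC)$. This leaves at most three exceptional values.

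In (d), $P$ has total degree three, its leading part is $-(Gs+A\lambda)(Ds+B\lambda)(G_0s+A\lambda)$, and
\begin{align*}
P(s,0)&=-GDG_0\,s(s+\varkappa^2)^2,\\
P(0,\lambda)&=-\lambda(G_0\varkappa^2-A\lambda)(GA+GB\varkappa^2-AB\lambda).
\end{align*}
Let $\varkappa\ne0$ be real. A reducible $P$ vanishes on a line $\lambda=\lambda_0-\gamma s$ with $\gamma\in\{G/A,D/B,G_0/A\}$. The second formula gives $\lambda_0\ge0$ and the first gives $\lambda_0\le0$. Differentiation at the origin then gives $\gamma=D\varkappa^2/(A+B\varkappa^2)$, which is possible for only finitely many $\varkappa$. At $\varkappa=0$ and $\lambda_c=G/B$, the roots in $s$ are $0$, $-A/B-G/D$ and $-AG/(BG_0)$. They are distinct because $G_0\ge G$. Hence (H2) holds for small $\varkappa$, and so for all but finitely many.
\end{pf}

Case (c) covers the piezoelectric micro-cantilever of \cite{source}. Apart from the stated inertia ratios, the stability asserted there holds for all but countably many lengths. For almost every length the decay is polynomial, and the voltage can stop every state in $D(\cA_0^\sigma)$ in an arbitrarily short time. In case (a) the ratio of the wave speeds is unrestricted.

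The next theorem shows that the assumptions survive refinement of the model. Add to a model one field of order at least one, with density $\rho>0$ and its own strain energy, whose symbol is a nonconstant polynomial $\kappa(s)$. Couple it to the old fields by a term of $W$ multiplied by $\varepsilon$. The new symbol is
\[
\begin{pmatrix}\mathcal K(\mu)&\varepsilon\zeta(\mu)\\ \varepsilon\zeta(-\mu)^T&\kappa(\mu^2)\end{pmatrix},
\]
where the real polynomial vector $\zeta$ is assumed not to vanish identically. Axial stretching in a beam laminated on one side is a field of this type.

\begin{theorem}\label{t:refine}
Suppose that the original model has $n\ge2$ and satisfies (H1) and (H2) with $\lambda_c\ne0$. For each $\rho$ outside a finite set, the refined model has the same properties for all but finitely many $\varepsilon$.
\end{theorem}
\begin{pf}
With $t=\varepsilon^2$, the new dispersion polynomial is
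\begin{gather*}
P_t=(\kappa-\rho\lambda)P-tR,\\
R(\mu^2,\lambda)=\zeta(-\mu)^T\operatorname{adj}(\mathcal K(\mu)-\lambda M)\,\zeta(\mu).
\end{gather*}
The polynomial $R$ has degree exactly $n-1$ in $\lambda$, as is seen by taking $\mu$ imaginary and using $M>0$. So it has only finitely many zeros on the irreducible curve $P=0$. Since $n\ge2$, the function $\kappa(s)/\lambda$ is not constant on this curve. For all but finitely many $\rho$, it takes the value $\rho$ at a point of the curve where $R\ne0$. The rational function $(R/P)(s,\kappa(s)/\rho)$ then has a pole $s_0$.

Exclude also the finitely many $\rho$ for which $\kappa-\rho\lambda_c$ has a multiple root or shares a root with $P(\cdot,\lambda_c)$. Then $P_t$ satisfies (H2), with a nonzero cut-off, for small $t$.

Regard $P_t=0$ as an equation for $\lambda$. The $n$ roots of $P$ are permuted transitively by finitely many loops in the $s$ plane, which can be chosen so that the $n+1$ roots of $P_0$ stay distinct. For small $t$, the same loops permute the $n$ nearby roots of $P_t$ transitively. If $P_t$ is reducible, its remaining root is therefore a polynomial $\lambda_t(s)$. On a small circle around $s_0$,
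\[
\lambda_t(s)=\frac{\kappa(s)}\rho-\frac t\rho\,\frac RP\Big(s,\frac{\kappa(s)}\rho\Big)+O(t^2).
\]
If this happened for a sequence of nonzero $t\to0$, a function with a pole at $s_0$ would be a uniform limit of polynomials on the circle, contrary to Cauchy's theorem. Thus both conditions hold for all small $t\ne0$, and hence for all but finitely many $t$.
\end{pf}

The theorem can be applied repeatedly. As long as the energy remains of the form in Section II, one voltage therefore suffices for generic refinements with any number of fields, at almost every length.

\section{Examples}
Neither assumption can be omitted, even for cantilevers with a free tip and unit mass matrix. For $W=|w_{1x}|^2+|w_{2x}|^2+|w_2|^2$, condition (H2) holds, but the output $w_1(L)$ misses the second field at every length. For
\[
W=|w_{1x}-w_2|^2+|w_{2x}+w_1|^2,
\]
the polynomial $P=(1-s-\lambda)^2+4s$ is irreducible, but its cut-off is double. Rotating $w(x)$ through the angle $x$ gives two identical strings. All eigenvalues are double, so every length is critical for every actuator.

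The exceptional lengths cannot be omitted either. Consider a beam elastically attached to a string, with unit mass matrix and
\begin{equation}
\begin{gathered}
W=|w_{1xx}|^2+|w_{2x}|^2+|w_1-w_2|^2,\\
w_1(0)=w_2(0)=w_{1x}(L)=0 .
\end{gathered}
\label{e:ex}
\end{equation}

\begin{theorem}
The model \eqref{e:ex} satisfies \eqref{e:S}, (H1) and (H2). For every actuator its critical lengths are dense. For every positive function $\varphi(t)\to0$ there is a dense $G_\delta$ set of lengths at which
\[
\limsup_{t\to\infty}\|e^{t\cA}\cA^{-1}\|/\varphi(t)=\infty .
\]
\end{theorem}
\begin{pf}
Here $P=(s^2+1-\lambda)(1-s-\lambda)-1$. Its discriminant $(s^2+s)^2+4$ is not a square. Also $P(0,\lambda)=\lambda(\lambda-2)$ and $P(s,0)=-s(s^2-s+1)$, so $\lambda_c=0$ is a simple cut-off.

The modes are constant vectors times $\sin\xi_kx$, where $\xi_k=(k-\frac12)\pi/L$. The two eigenvalues $\lambda^\pm(\xi)$ are at least $\min(\xi^2,\xi^4)$, which gives \eqref{e:S}. For large $\xi$, they are $\lambda^+=\xi^4+O(1)$ and $\lambda^-=\xi^2+O(1)$. Given $L_*$, choose $l=l(k)$ with $\xi_l-\xi_k^2$ bounded at $L=L_*$. Then
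\[
\lambda^+(\xi_k)/\lambda^-(\xi_l)\to(L_*/L)^2\qquad(k\to\infty).
\]
So double eigenvalues occur at lengths arbitrarily close to $L_*$. Each of them has an eigenfunction with $y=0$.

Let $O_j$ be the set of lengths for which there are $t\ge j$ and two distinct modes, with positive frequencies $\omega,\omega'$, such that
\[
t|\omega-\omega'|<\tfrac12,\qquad j\varphi(t)\max(\omega,\omega')<\tfrac12 .
\]
This set is open and contains all the crossing lengths, so it is dense. For $L\in O_j$, take a unit combination $X$ of the two modes with $y(w^1)=0$. Then $\|(\cA-i\omega)X\|\le|\omega-\omega'|$, which gives $\|e^{t\cA}X\|\ge\frac12$. Since $\|\cA X\|\le\max(\omega,\omega')$, it follows that $\|e^{t\cA}\cA^{-1}\|>j\varphi(t)$. The required set is $\bigcap_jO_j$.
\end{pf}

\section{Conclusion}
In this paper, stabilization by one collocated boundary actuator was studied for uniform linear beam models with arbitrarily many fields and derivatives. For cantilevers, and for other supports satisfying \eqref{e:S}, an irreducible dispersion relation with a simple cut-off was shown to give asymptotic stability outside a countable set of lengths. Polynomial decay and finite-time control of smooth compatible states were obtained outside a set of Hausdorff dimension zero. The assumptions were verified, with the stated exceptions, for Timoshenko-type theories including the strain gradient micro-cantilever, and for their generic refinements. An example showed that the critical lengths can be dense and that the lengths with slow decay can form a residual set. The argument does not locate the exceptional lengths of a given model or give its best decay exponent.

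\end{document}
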